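\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{endnotes}
\let\footnote=\endnote
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\eps}{\varepsilon}

\title{Worst-case transaction costs in markets with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how expensive it can be to hedge the Log contract, or to run a levered fund, under a small proportional spread $\eps$, if cumulative returns are only known to form a square-integrable martingale (with bounded jumps, in the case of the fund). Cost means weighted squared tracking error plus trading expenses, per unit of variance. Up to $O(\eps)$, the worst case is the Black--Scholes cost multiplied by $3^{1/3}\approx1.442$ for arbitrary jumps, by an algebraic number $\approx1.198$ for jumps of one sign, and by $5/108^{1/3}\approx1.050$ for symmetric jumps. Each constant is guaranteed by one explicit control limit policy. Each is sharp: in a suitable market, which depends on $\eps$, no strategy does better. For the Log contract with arbitrary jumps we give explicit upper and lower bounds that differ by $O(\eps^{4/3})$.
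\end{abstract}

\section{Introduction}\label{sec:intro}

\begin{quote}
{\it Natura non facit saltum.}
\begin{flushright}Alfred Marshall's motto\footnote{``Nature makes no leap'', from the title page of \emph{Principles of Economics}, Macmillan, 1890.}\end{flushright}
\end{quote}

A trader who follows a frictionless target and pays a relative bid-ask spread $\eps$ must accept some tracking error to keep expenses finite. For diffusive prices the compromise is well understood: deviations of order $\eps^{1/3}$ are tolerated, at a total cost of order $\eps^{2/3}$ \citep{ww,js}. \citet{may} works it out in the Black--Scholes model for two targets. One is the constant risky position $y_\star$ that hedges the Log contract of \citet{neu94}. The other is the constant risky weight $\Lambda$ of a levered fund. Let $\gamma$ be the aversion to tracking error, and put $\Sigma_\star=y_\star$ or $\Sigma_\star=\Lambda(1-\Lambda)$, respectively. At leading order, the half-width of the no-trade region and the minimal cost per unit of variance are
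\begin{equation}\label{eq:BS}
u_0=\Big(\frac{3\Sigma_\star^2}{4\gamma}\,\eps\Big)^{1/3},\qquad \lambda_0=\frac\gamma2u_0^2 .
\end{equation}

Neither target depends on a model, and no model parameter appears in \eqref{eq:BS}. Indeed, \citet{gm} show that the solution for levered funds survives stochastic volatility. Formulas of this kind hold for general continuous It\^o dynamics, see \citet{kmk17} and the lower bounds of \citet{crt}. This paper asks whether the cost $\lambda_0$ can be secured without any model. Once prices may jump it cannot, and we find the best possible replacement, in the martingale setting of Section \ref{sec:model}.

First, we construct control limit policies that cost at most $K\lambda_0+O(\eps)$ per unit of variance, at every horizon and in every market of a given class. With $\tau=(1+\sqrt5)/2$ the golden ratio, the constants are
\[
K=\frac5{108^{1/3}},\qquad K=\Big(\frac{2}{1+(2+\tau)^{-1/2}}\Big)^{2/3},\qquad K=3^{1/3}
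\]
for symmetric, one-sided and arbitrary jumps. As in \citet{may}, the residual value functions are built from polynomials. They now have to satisfy non-local inequalities instead of a differential equation.

Second, we show that none of these constants can be lowered. For each class and each small $\eps$ we exhibit a market with constant variance rate and jumps of size $O(\eps^{1/3})$ in which \emph{every} strategy pays at least $K\lambda_0-O(\eps)$ in the long run, even one that knows the model. These markets converge in law to the Black--Scholes model as $\eps\downarrow0$. For arbitrary jumps the least favourable market is a jump-telegraph model of the type studied by \citet{rm}.

Earlier work on hedging with both jumps and trading costs typically fixes a model. \citet{rt} optimize hitting-time rules for targets with stable-like small jumps, \citet{np} study approximate replication, and \citet{kfv} compute hedges in a jump diffusion. The model-free results of \citet{ds} concern super-replication. To our knowledge, the worst-case constants above have not been determined before.

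The proofs borrow three ideas. Sharp martingale inequalities through special functions go back to \citet{bur}. It\^o's formula for a quadratic relates the regulators of a reflected semimartingale to its quadratic variation \citep[see][]{pg}, and our upper bound for arbitrary jumps is a short step from there. The lower bounds test strategies against a fictitious price inside the spread, as in the theory of shadow prices \citep{kmk10}. What we add are the special functions for symmetric and one-sided jumps, and the three families of least favourable markets.

\subsection*{Program of Paper}
Section \ref{sec:model} describes the markets and the two tracking problems. Section \ref{sec:results} states the main theorem and has three parts. Section \ref{sec:profiles} solves a normalized problem for each class of jumps. Section \ref{sec:bounds} turns the solutions into upper and lower bounds. Section \ref{sec:log} gives non-asymptotic bounds for the Log contract. Section \ref{sec:discussion} comments on the results and their limits.

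\section{Materials and Methods}\label{sec:model}

Cash earns no interest. The risky asset is bought at $S_t$ and sold at $(1-\eps)S_t$, where
\[
dS_t=S_{t-}\,dR_t,\qquad S_0>0 .
\]
A \emph{market} is a c\`adl\`ag martingale $R$, on a filtered probability space satisfying the usual conditions, with $R_0=0$, $\Delta R>-1$ and $\E R_T^2<\infty$ for all $T$. We write $Q=[R]$ for realized variance and $Q^c$ for its continuous part. Besides \emph{continuous} markets and markets with \emph{arbitrary} jumps, we consider two intermediate classes. Jumps are \emph{symmetric} if the compensator of the jump measure of $R$ is invariant under $r\mapsto-r$. They are \emph{one-sided} if they all have one prescribed sign. A continuous martingale part is allowed in every class.

A strategy is an adapted c\`adl\`ag number of shares $\varphi$ of finite variation, with Jordan decomposition $\varphi=\varphi_0+\varphi^\uparrow-\varphi^\downarrow$ and deterministic initial holdings. A trade at time $t$ takes place after the price jump at $t$, if there is one. A hat marks values after the jump and before the trade. In both problems a statistic $\xi$ is to be kept near a target $\xi_\star$.

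\begin{enumerate}
\item \emph{Log contract.} Here $\xi=Y=\varphi S$ and $\xi_\star=y_\star>0$.\footnote{The target keeps its meaning with jumps. Since $R_T=\log(S_T/S_0)+\frac12Q^c_T+\sum_{t\le T}(\Delta R_t-\log(1+\Delta R_t))$, a constant position replicates the Log contract plus a variance leg in the convention of \citet{neu12}.} Expenses are $\TC_T=\eps\int_0^TS_t\,d\varphi_t^\downarrow$. As in \citet{may}, no solvency constraint is imposed, and every strategy is admissible.
\item \emph{Levered fund.} Wealth follows $dw_t=\varphi_{t-}dS_t-\eps S_t\,d\varphi^\downarrow_t$. Here $\xi=\pi=\varphi S/w$ and $\xi_\star=\Lambda\ne0,1$. Expenses are $\TC_T=\eps\int_0^TS_t\,d\varphi_t^\downarrow/\hat w_t$. A strategy is admissible if $w_{t-}$, $\hat w_t$, $w_t$ and $1-\eps\pi_t$ stay positive. So that one jump cannot ruin the fund, in this problem we only consider markets with $|\Delta R|\le\bar r$, for a fixed $0<\bar r<1/\max(1,|\Lambda|)$.
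\end{enumerate}
For $\gamma>0$, the total cost is
\begin{equation}\label{eq:J}
J_T=\frac\gamma2\int_0^T(\xi_{t-}-\xi_\star)^2\,dQ_t+\TC_T .
\end{equation}
In the Black--Scholes model, the long-run averages of $\E J_T$ are the two objectives of \citet[Section 3.2]{may}. The letter $C$ denotes constants that depend only on $\gamma$, $\xi_\star$, $\bar r$ and the function $V$ under consideration. The same convention applies to ``sufficiently small $\eps$''.

Put $\Sigma(y)=y$ for the Log contract and $\Sigma(\pi)=\pi(1-\pi)$ for the fund, so that $\Sigma_\star=\Sigma(\xi_\star)\neq0$. Fix a smooth function $\chi$ with $0\le\chi'\le1$, $\chi(\xi_\star)=0$, $\chi'(\xi_\star)=1$, and $\chi'=0$ outside $[\xi_\star-1,\xi_\star+1]$.

\begin{lemma}\label{lem:dyn}
For every admissible strategy there are increasing processes $L,U$, due to purchases and sales, such that
\begin{equation}\label{eq:dyn}
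d\xi_t=\Sigma(\xi_{t-})\,dR_t+\Theta_t\,dQ_t+dL_t-dU_t .
\end{equation}
For the Log contract, $\Theta=0$ and $\TC=\eps U$. For the fund,
\[
\Theta_t=-\frac{\pi_{t-}\Sigma(\pi_{t-})}{1+\pi_{t-}\Delta R_t},\qquad d\TC_t=\frac{\eps\,dU_t}{1-\eps\pi_t}.
\]
Moreover,
\begin{equation}\label{eq:chi}
d\chi(\xi_t)=(\Sigma\chi')(\xi_{t-})\,dR_t+\rho_t\,dQ_t+dL^\chi_t-dU^\chi_t,
\end{equation}
where $|\rho|\le C$, the processes $L^\chi,U^\chi$ increase, and $\eps U^\chi\le(1+C\eps)\TC$.
\end{lemma}

\begin{proof}
For the Log contract, \eqref{eq:dyn} is the product rule. For the fund, a return $r$ changes $\pi$ into
\[
\hat\pi=\frac{\pi(1+r)}{1+\pi r}=\pi+\Sigma(\pi)r-\frac{\pi\Sigma(\pi)}{1+\pi r}\,r^2 .
\]
Selling shares worth $q\hat w$ at the ask price then gives the weight $\pi'=(\hat\pi-q)/(1-\eps q)$, so that $\hat\pi-\pi'=q(1-\eps\pi')$. It\^o's formula gives the continuous parts.

For \eqref{eq:chi}, let $L^\chi$ and $U^\chi$ collect the changes of $\chi(\xi)$ caused by purchases and sales. The coefficient of $dQ^c$ is $\chi'\Theta+\frac12\chi''\Sigma^2$, which is bounded. In both problems $\partial\hat\xi/\partial r=\Sigma(\hat\xi)/(1+r)$. As $\Sigma\chi'$ is smooth with compact support, $r\mapsto\chi(\hat\xi)$ has a uniformly bounded second derivative for $|r|\le1/2$, as long as wealth stays positive. Hence
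\[
|\chi(\hat\xi)-\chi(\xi)-(\Sigma\chi')(\xi)r|\le Cr^2 .
\]
For $|r|>1/2$ this holds because $\chi$ and $\Sigma\chi'$ are bounded.

The last claim is clear for the Log contract. For the fund, it follows from the formula for $d\TC$ when a sale ends at $\pi_t\ge\Lambda-1$. Selling beyond $\Lambda-1$ costs more and leaves $\chi$ unchanged.
\end{proof}

The \emph{control limit policy} for an interval $[\underline\xi,\overline\xi]$ starts at $\underline\xi$ and trades minimally to keep $\xi$ in the interval. Thus $L$ increases only when $\xi_t=\underline\xi$, and $U$ only when $\xi_t=\overline\xi$. Between trades, $\log Y$ and $\log|\pi/(1-\pi)|$ have the same increments as $\log S$. The policy is therefore given by the Skorokhod map on a compact interval, which exists for every c\`adl\`ag path \citep{klrs}. For the Log contract this only requires $\underline\xi>0$. For the fund we use intervals close to $\Lambda$. Then $1+\pi_{t-}\Delta R_t$ is bounded away from zero, so $\Theta$ and $\hat\pi$ are bounded, and the policy is admissible for small $\eps$.

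\section{Results}\label{sec:results}

\begin{theorem}\label{thm:main}
Consider either problem of Section \ref{sec:model} and one of the following classes of markets, where $\tau=(1+\sqrt5)/2$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\hline
jumps&$K$&$(\underline\xi-\xi_\star)/u_0$&$(\overline\xi-\xi_\star)/u_0$\\\hline
none&$1$&$-1$&$1$\\
symmetric&$5/108^{1/3}$&$-2^{-1/3}$&$2^{-1/3}$\\
one-sided&$\big(2/(1+(2+\tau)^{-1/2})\big)^{2/3}$&$-\sqrt K$&$\sqrt{K/(2+\tau)}$\\
arbitrary&$3^{1/3}$&$-3^{-1/3}$&$3^{-1/3}$\\\hline
\end{tabular}
\end{center}
The third line refers to jumps with $\Sigma_\star\Delta R\le0$. For the opposite sign, the interval is reflected about $\xi_\star$. For sufficiently small $\eps$, the following hold.
\begin{enumerate}
\item In every market of the class and for every $T$, the control limit policy for $[\underline\xi,\overline\xi]$ satisfies
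\[
\E J_T\le(K\lambda_0+C\eps)\,\E Q_T .
\]
\item For every $\sigma>0$ the class contains a market, depending on $\eps$, with $\langle R\rangle_t=\sigma^2t$ and $|\Delta R|\le C\eps^{1/3}$, in which every admissible strategy satisfies
\[
\liminf_{T\to\infty}\frac{\E J_T}{\E Q_T}\ge K\lambda_0-C\eps .
\]
\end{enumerate}
\end{theorem}

The first line is the known formula \eqref{eq:BS}. We list it for comparison, and because the same proof covers it.

\subsection{Residual Value Functions}\label{sec:profiles}

We first work in units in which the tracking penalty is $x^2$ and the cost per unit of variance is one. For a function $V$ put
\[
D_V(x,z)=V(x+z)-V(x)-V'(x)z .
\]

\begin{definition}\label{def:profile}
A \emph{profile} on $[a,b]$ with slope $m>0$ is a convex $V\in C^1(\mathbb R)$ that is $C^2$ on $[a,b]$, vanishes on $(-\infty,a]$ and has $V'=m$ on $[b,\infty)$. It has \emph{level} $\ell$ for a class if, for all $x\in[a,b]$, we have $\frac12V''(x)\le\ell-x^2$ and, in addition,
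\begin{align*}
D_V(x,z)+D_V(x,-z)&\le2(\ell-x^2)z^2\quad\text{for all }z&&\text{(symmetric jumps)},\\
D_V(x,z)&\le(\ell-x^2)z^2\quad\ \text{for all }z\le0&&\text{(one-sided jumps)},\\
D_V(x,z)&\le(\ell-x^2)z^2\quad\ \text{for all }z&&\text{(arbitrary jumps)}.
\end{align*}
\end{definition}

A profile is determined by $V''$ on $[a,b]$. Profiles will give the upper bounds. The lower bounds will come from the following objects.

\begin{definition}\label{def:reference}
A \emph{reference pair} for $V$ consists of a martingale $M$, with $M_0=0$, $\langle M\rangle_t=t$ and $|\Delta M|\le2$, and an adapted c\`adl\`ag process $X$ in $[a,b]$, such that
\[
V'(X_t)-\int_0^t\alpha(X_s)\,ds\qquad\text{and}\qquad[V'(X),M]_t-\int_0^t\beta(X_s)\,ds
\]
are martingales for some functions $\alpha,\beta$ with $|\alpha|,|\beta|\le3$. Its \emph{score} is
\[
\liminf_{T\to\infty}\frac1T\,\E\int_0^T\Big(\beta-\frac{\alpha^2}4\Big)(X_t)\,dt .
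\]
\end{definition}

For each class we shall find a profile of level one, together with reference pairs that have the permitted kind of jumps and score at least $1-\eta$, for any $\eta>0$.

The pairs with jumps share one construction. For each state $x$ we choose a finitely supported measure $\nu_x$ with $\int z^2\nu_x(dz)=1$ and total mass bounded in $x$. Marks $z$ arrive at rate $\nu_{X_{t-}}(dz)$, and $M$ is their compensated sum. The process $X$ starts at $b$ and is $M$ reflected at $a$ and $b$. So a mark moves $X$ from $x$ to $p(x+z)$, where $p$ is the projection onto $[a,b]$. Between marks $X$ has velocity $v(x)=-\int z\,\nu_x(dz)$, except that $v=0$ at an endpoint where this would point outward. For $f\in C^1[a,b]$, the drift of $f(X)$ is
\[
\mathcal Af(x)=v(x)f'(x)+\int\big(f(p(x+z))-f(x)\big)\,\nu_x(dz).
\]
As $f$ is bounded, $\frac1T\E\int_0^T\mathcal Af(X_t)\,dt\to0$. Since $V'\circ p=V'$, we have
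\begin{align*}
\alpha(x)&=v(x)V''(x)+\int\big(V'(x+z)-V'(x)\big)\,\nu_x(dz),\\
\beta(x)&=\int z\big(V'(x+z)-V'(x)\big)\,\nu_x(dz).
\end{align*}
All profiles below have $0\le V''\le2$, so that $0\le\beta\le2$. The next lemma spares us the computation of stationary distributions.

\begin{lemma}\label{lem:score}
The score of such a pair is at least $1-\limsup_{T\to\infty}\frac1T\E\int_0^Te(X_t)\,dt$, where
\[
e(x)=\Big|1-x^2-\int D_V(x,z)\,\nu_x(dz)\Big|+\Big(x+\frac{\alpha(x)}2\Big)^2 .
\]
\end{lemma}

\begin{proof}
Let $G(x)=xV'(x)-V(x)$. Then $G\circ p=G$, $G'=xV''$ on $[a,b]$, and
\[
G(x+z)-G(x)=(x+z)\big(V'(x+z)-V'(x)\big)-D_V(x,z).
\]
Hence $\mathcal AG=x\alpha+\beta-\int D_V\,d\nu_x$, and
\[
\beta-\frac{\alpha^2}4=\mathcal AG+\int D_V\,d\nu_x+x^2-\Big(x+\frac\alpha2\Big)^2\ge\mathcal AG+1-e .
\]
Now average over time.
\end{proof}

\subsubsection{No Jumps}
Let $V''=2(1-x^2)$ on $[-1,1]$. This profile has level one and slope $m=8/3$. Let $M$ be a Brownian motion and $X$ its reflection in $[-1,1]$. As $V''(\pm1)=0$, no local time appears in $V'(X)$ or in $G(X)$. We get $\alpha=-2x$ and $\beta=2(1-x^2)$, and $G(X)$ has drift $\frac12G''=1-3x^2$. Thus $\beta-\alpha^2/4=1+\frac12G''$, and the score is one.

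\subsubsection{Arbitrary Jumps}

\begin{lemma}\label{lem:arb}
Let $b=1/\sqrt3$ and $V''=4/3$ on $[-b,b]$, so that $m=8/(3\sqrt3)$. This profile has level one for arbitrary jumps, and it has a reference pair with score at least one.
\end{lemma}

\begin{proof}
For $|x|\le b$ we have $\frac23\le1-x^2$ and $D_V(x,z)\le\frac23z^2$.

Use only the two states $\pm b$. In state $\pm b$ let the mark $\mp2b$ arrive at rate $3/4$. The velocity points outward, so $X$ rests at one boundary until it jumps to the other. Then $\int D_V\,d\nu_{\pm b}=\frac23=1-b^2$ and $\alpha(\pm b)=\mp\frac34m=\mp2b$. So $e=0$, and Lemma \ref{lem:score} applies.
\end{proof}

\subsubsection{Symmetric Jumps}
Here the quartic of the continuous case is retained, but it is cut off before its second derivative vanishes.

\begin{lemma}\label{lem:sym}
Let $b=\sqrt{3/5}$ and $V''=2(1-x^2)$ on $[-b,b]$, so that $m=16b/5$. This profile has level one for symmetric jumps. For each $\eta>0$ it has a reference pair with symmetric jumps and score at least $1-\eta$.
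\end{lemma}

\begin{proof}
\emph{Level.} Let $P$ be the quartic that equals $V$ on $[-b,b]$. Then
\[
P(x+z)+P(x-z)-2P(x)=2(1-x^2)z^2-\tfrac13z^4 .
\]
Since $1-b^2=\frac23b^2$, we have for $t\ge0$
\[
(V-P)\big(\pm(b+t)\big)=-\tfrac23b^2t^2+\tfrac23bt^3+\tfrac16t^4=\tfrac13t^4-\tfrac16t^2(t-2b)^2\le\tfrac13t^4 .
\]
Let $|x|\le b$ and $0\le z\le2b$. The overshoots $t_1=(x+z-b)^+$ and $t_2=(z-x-b)^+$ satisfy $t_1+t_2\le z$, and so $t_1^4+t_2^4\le z^4$. Therefore
\[
V(x+z)+V(x-z)-2V(x)\le2(1-x^2)z^2 .
\]
For $z\ge2b$ the left side has derivative $m$ in $z$. The right side has derivative $4(1-x^2)z\ge4\cdot\frac25\cdot2b=m$. So the inequality holds for all $z$.

\emph{Reference pair.} Let $\delta=2b/n$ with $n$ large, and use the states $-b,-b+\delta,\dots,b$. All $\nu_x$ will be symmetric, so $v=0$. At interior states let the marks $\pm\delta$ arrive at rate $1/(2\delta^2)$ each. There $\int D_V\,d\nu_x=1-x^2-\delta^2/6$ and $\alpha(x)=-2x$.

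At the two endpoints let the marks $\pm\delta$ arrive at rate $1/(b\delta)$ each, and the marks $\pm2b$ at rate $(1-2\delta/b)/(8b^2)$ each. Again $\int z^2d\nu_x=1$. We have $D_V(b,2b)=0$, $D_V(b,-2b)=bm$ and $V''(b)=4/5$. Hence
\begin{align*}
\int D_V\,d\nu_b&=\frac m{8b}+O(\delta)=1-b^2+O(\delta),\\
\alpha(b)&=-\frac4{5b}-\frac m{8b^2}+O(\delta)=-\frac6{5b}+O(\delta)=-2b+O(\delta).
\end{align*}
The state $-b$ is the mirror image. So $|\alpha|\le3$ and $e=O(\delta)$ uniformly, and Lemma \ref{lem:score} applies.
\end{proof}

\subsubsection{One-Sided Jumps}
Now two different quartics are joined at the target. The critical jump leads from $x>0$ to $-\tau x$. Recall that $\tau^2=1+\tau$.

\begin{lemma}\label{lem:one}
Let $b=(2+\tau)^{-1/2}$ and
\[
V''(x)=\begin{cases}2(1-x^2),&-1\le x\le0,\\2\big(1-(2+\tau)x^2\big),&0\le x\le b,\end{cases}
\]
so that $m=\frac43(1+b)$. This profile has level one for one-sided jumps. For each $\eta>0$ it has a reference pair with $\Delta M\le0$ and score at least $1-\eta$.
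\end{lemma}

\begin{proof}
\emph{Level.} Clearly $\frac12V''\le1-x^2$ on $[-1,b]$. The function $V''$ is nondecreasing on $(-\infty,0]$, which gives the jump inequality for $x\le0$. Fix $0<x\le b$. We must show that
\[
H(s):=(1-x^2)(x-s)^2-D_V(x,s-x)\ge0\qquad\text{for }s\le x .
\]
On $[-1,b]$, up to an affine function, $V(s)=s^2-q(s)$, where $q(s)=s^4/6$ for $s\le0$ and $q(s)=(2+\tau)s^4/6$ for $s\ge0$. So $H(s)=D_q(x,s-x)-x^2(x-s)^2$ for $-1\le s\le x$. For $0\le t\le1$ this gives
\[
6H(tx)=x^4(1-t)^2\big[(2+\tau)(t^2+2t+3)-6\big]\ge0 .
\]
For $0\le t\le1/x$ it gives
\begin{align*}
6H(-tx)&=x^4\big[t^4-6t^2+4(\tau-1)t+3\tau\big]\\
&=x^4(t-\tau)^2\big(t^2+2\tau t+3/\tau\big)\ge0 .
\end{align*}
As $\tau^2b^2=(1+\tau)/(2+\tau)<1$, the value $t=\tau$ lies in this range. Thus
\begin{equation}\label{eq:contact}
H(-\tau x)=H'(-\tau x)=0 .
\end{equation}
On $(-\infty,-x]$ we have $H''=2(1-x^2)-V''\ge0$. Together with \eqref{eq:contact}, this gives $H\ge0$ for $s<-1$ as well.

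\emph{Reference pair.} For small $\delta>0$ put $j(x)=\max(\tau^2x,\delta)$. In state $x\in[-1,b]$ let the mark $-j(x)$ arrive at rate $j(x)^{-2}$. Then $v=1/j$ on $[-1,b)$ and $v(b)=0$. As $V''(b)=0$, we have in every state
\[
\alpha(x)=\frac{V'(x-j)-V'(x)+jV''(x)}{j^2}.
\]

Suppose first that $\tau^2x\ge\delta$. Then $x-j=-\tau x$, and \eqref{eq:contact} reads
\[
D_V(x,-j)=(1-x^2)j^2,\qquad V'(x)-V'(x-j)=2(1-x^2)j .
\]
Hence $\alpha(x)=\big(V''(x)-2(1-x^2)\big)/j=-2x$, and $e(x)=0$.

Otherwise $j=\delta$. The function $V''$ is Lipschitz on $\mathbb R$, so $\int D_V\,d\nu_x=1-x^2+O(\delta)$ and
\[
\alpha(x)=\delta^{-2}\int_0^\delta(\delta-s)V'''(x-s)\,ds .
\]
This is $-2x+O(\delta)$ outside the layer $I=[-1,-1+\delta]$, and it lies in $[0,2]$ on $I$. So $|\alpha|\le3$ and $e\le C\delta+C\mathbf 1_I$.

It remains to see that $X$ spends little time in $I$. Let $\psi$ be the $C^1$ function that vanishes to the left of $-1-\delta$ and has $\psi''=\mathbf 1_{[-1-\delta,-1+\delta]}$. It is convex, with $0\le\psi'\le2\delta$. For $x<b$,
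\[
\mathcal A\psi(x)\ge j^{-2}D_\psi(x,-j)\ge\tfrac12\mathbf 1_I(x),
\]
while $\mathcal A\psi(b)\ge-2\delta/j(b)\ge-2\delta$. Hence the expected long-run share of time in $I$ is at most $4\delta$. By Lemma \ref{lem:score}, the score is at least $1-O(\delta)$.
\end{proof}

\subsection{Transaction Cost Bounds}\label{sec:bounds}

Given a profile with slope $m$, define the length $u$ by
\begin{equation}\label{eq:u}
\frac\gamma2u^3=\frac{\eps\Sigma_\star^2}m .
\end{equation}
With $K=(8/(3m))^{2/3}$, we then have $u=\sqrt K\,u_0$ and $\frac\gamma2u^2=K\lambda_0$.

\subsubsection{Minimal Trades}

\begin{lemma}\label{lem:ito}
Let $F$ be a profile on $[\underline\xi,\overline\xi]$ with slope $\eps$. The control limit policy for this interval satisfies, almost surely,
\begin{multline}\label{eq:ito}
\eps U_T\le\int_0^TF'(\xi_{t-})\big(\Sigma(\xi_{t-})\,dR_t+\Theta_t\,dQ_t\big)\\
+\frac12\int_0^T(F''\Sigma^2)(\xi_{t-})\,dQ^c_t+\sum_{t\le T}D_F(\xi_{t-},\hat\xi_t-\xi_{t-}).
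\end{multline}
\end{lemma}

\begin{proof}
Apply It\^o's formula to $F(\xi)$, which is allowed as $\xi$ stays in an interval where $F$ is $C^2$. Purchases take place where $F'=0$ and sales where $F'=\eps$. In particular $F(\xi_t)=F(\hat\xi_t)-\eps\Delta U_t$, and all trades together contribute $-\eps U_T$. So the right side of \eqref{eq:ito} equals $\eps U_T+F(\xi_T)-F(\xi_0)$. Finally, $F(\xi_0)=0\le F(\xi_T)$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $V$ be a profile on $[a,b]$ of level $\ell$ for a class, where one-sided means $\Sigma_\star\Delta R\le0$. For sufficiently small $\eps$, the control limit policy for $[\xi_\star+ua,\xi_\star+ub]$ satisfies
\[
\E J_T\le\Big(\ell\,\frac\gamma2u^2+C\eps\Big)\E Q_T
\]
for all $T$, in every market of the class.
\end{proposition}

\begin{proof}
Use Lemma \ref{lem:ito} with $F(\xi)=\frac{\eps u}mV\big((\xi-\xi_\star)/u\big)$. Write $x_t=(\xi_{t-}-\xi_\star)/u$ and $\Sigma_t=\Sigma(\xi_{t-})$. Then $\Sigma_t=\Sigma_\star+O(u)$, which has the sign of $\Sigma_\star$.

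As $0\le F'\le\eps$, the integral with respect to $R$ has mean zero, and the term with $\Theta$ is at most $C\eps Q_T$. The function $D_F$ is $\eps$-Lipschitz in its second argument, and $\hat\xi_t-\xi_{t-}=\Sigma_t\Delta R_t+\Theta_t(\Delta R_t)^2$. So, up to another $C\eps Q_T$, the last two terms of \eqref{eq:ito} are
\[
\frac\eps{mu}\int_0^T\tfrac12V''(x_t)\Sigma_t^2\,dQ^c_t+\frac{\eps u}m\sum_{t\le T}D_V\Big(x_t,\frac{\Sigma_t\Delta R_t}u\Big).
\]
If jumps are symmetric, the expectation of the sum does not change when $\Delta R$ is replaced by $-\Delta R$, because $x$ and $\Sigma$ are predictable and $D_V\ge0$. In every class, Definition \ref{def:profile} therefore bounds the expectation of the last display by
\[
\E\int_0^T\frac{\eps\Sigma_t^2}{mu}(\ell-x_t^2)\,dQ_t\le\E\int_0^T\Big(\frac\gamma2u^2(\ell-x_t^2)+C\eps\Big)dQ_t .
\]
Now use $\TC\le(1+C\eps)\eps U$ and add the tracking term $\frac\gamma2u^2\,\E\int_0^Tx_t^2\,dQ_t$.
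\end{proof}

\subsubsection{Least Favourable Markets}

\begin{proposition}\label{prop:lower}
Let $(M,X)$ be a reference pair for $V$ with score $s$. Put $\kappa=\sigma^2\Sigma_\star^2/u^2$ and $R_t=(u/\Sigma_\star)M_{\kappa t}$, with the time-changed filtration. For sufficiently small $\eps$, this is a market with $\langle R\rangle_t=\sigma^2t$ and $|\Delta R|\le2u/|\Sigma_\star|$, in which every admissible strategy satisfies
\[
\liminf_{T\to\infty}\frac{\E J_T}{\sigma^2T}\ge s\,\frac\gamma2u^2-C\eps .
\]
Neither $C$ nor the threshold for $\eps$ depends on the pair.
\end{proposition}

\begin{proof}
The properties of $R$ are immediate. Let $W_t=\frac\eps mV'(X_{\kappa t})\in[0,\eps]$, so that $(1-W)S$ lies inside the spread. Write $\alpha_t=\alpha(X_{\kappa t})$ and $\beta_t=\beta(X_{\kappa t})$. By \eqref{eq:u}, the drifts of $W$ and $[W,R]$ are
\[
\frac{\gamma\sigma^2}2\,u\,\alpha_t\qquad\text{and}\qquad\frac{\gamma\sigma^2}2\,\frac{u^2}{\Sigma_\star}\,\beta_t .
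\]
Take any admissible strategy and put $\Gamma_t=(\Sigma\chi')(\xi_{t-})$. The product rule and \eqref{eq:chi} give
\begin{multline}\label{eq:product}
d\big(W_t\chi(\xi_t)\big)=\chi(\xi_{t-})\,dW_t+W_{t-}\Gamma_t\,dR_t+\Gamma_t\,d[W,R]_t\\
+W_t\big(\rho_t\,dQ_t+dL_t^\chi-dU_t^\chi\big).
\end{multline}
The last term is at least $-C\eps\,dQ_t-\eps\,dU^\chi_t$. The processes $W$, $\chi(\xi)$ and $\Gamma$ are bounded, so taking expectations yields
\[
\eps\,\E U_T^\chi\ge\frac{\gamma\sigma^2}2\,\E\int_0^T\Big(u\alpha_t\chi(\xi_{t-})+u^2\beta_t\frac{\Gamma_t}{\Sigma_\star}\Big)dt-C\eps(1+\sigma^2T).
\]
With $y_t=\xi_{t-}-\xi_\star$, the tracking term in \eqref{eq:J} has expectation $\frac{\gamma\sigma^2}2\E\int_0^Ty_t^2\,dt$. We have $|\chi(\xi_{t-})|\le|y_t|$, and $|\Gamma_t/\Sigma_\star-1|\le C|y_t|$ because $\Sigma\chi'$ is Lipschitz. As $|\alpha|,|\beta|\le3$,
\begin{align*}
y_t^2+u\alpha_t\chi(\xi_{t-})+u^2\beta_t\frac{\Gamma_t}{\Sigma_\star}
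&\ge y_t^2-\big(u|\alpha_t|+Cu^2\big)|y_t|+u^2\beta_t\\
&\ge u^2\Big(\beta_t-\frac{\alpha_t^2}4\Big)-Cu^3 .
\end{align*}
The right side no longer depends on the strategy. By the last claim of Lemma \ref{lem:dyn},
\[
(1+C\eps)\,\E J_T\ge\frac{\gamma\sigma^2u^2}2\,\E\int_0^T\Big(\beta_t-\frac{\alpha_t^2}4\Big)dt-C\eps(1+\sigma^2T).
\]
Divide by $\sigma^2T$ and let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The profiles of Section \ref{sec:profiles} have level one. In the order of the table, their slopes are
\[
\frac83,\qquad\frac{16}5\sqrt{\frac35},\qquad\frac43\big(1+(2+\tau)^{-1/2}\big),\qquad\frac8{3\sqrt3}.
\]
The formulas $K=(8/(3m))^{2/3}$ and $u=\sqrt K\,u_0$ give the entries of the table. Proposition \ref{prop:upper} proves the first part. Proposition \ref{prop:lower}, applied to a pair with score at least $1-u$, proves the second. For one-sided jumps with $\Sigma_\star\Delta R\ge0$, repeat both arguments with the pair $(-M,-X)$ and the profile $V(-x)+mx+\text{const}$ on $[-b,-a]$. This profile has the same slope and satisfies the jump inequality for $z\ge0$.
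\end{proof}

\begin{remark}\label{rem:misspec}
Proposition \ref{prop:upper} also bounds the cost of using the wrong policy. The profile with $V''=4/3$ on $[-1,1]$ has slope $8/3$ and level $5/3$ for arbitrary jumps. So the Black--Scholes policy never costs more than $\frac53\lambda_0+O(\eps)$. The profile with $V''=2(\frac79-x^2)$ on $[-3^{-1/2},3^{-1/2}]$ has slope $8/(3\sqrt3)$ and level $7/9$ for continuous markets. In such markets, the policy designed for arbitrary jumps thus costs at most $\frac79\,3^{1/3}\lambda_0+O(\eps)$, about $12\%$ above the optimum.
\end{remark}

\begin{remark}\label{rem:small}
Smaller jumps would not suffice. For the profile of the continuous case, $V''$ is $4$-Lipschitz on $\mathbb R$, so $D_V(x,z)\le(1-x^2)z^2+\frac23|z|^3$ for $|x|\le1$. If $|\Delta R|\le\eta u_0$ with $\eta\le1$, the proof of Proposition \ref{prop:upper} gives the bound $(1+C\eta)\lambda_0+C\eps$ for the Black--Scholes policy.
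\end{remark}

\subsection{Explicit Bounds for the Log Contract}\label{sec:log}

For the Log contract with arbitrary jumps, the $O(\eps)$ terms can be removed. The upper bound then holds path by path.

\begin{theorem}\label{thm:log}
Consider the Log contract, and suppose that $h:=\big(\eps/(4\gamma y_\star)\big)^{1/3}<1/2$.
\begin{enumerate}
\item Let $R$ be any semimartingale with $\Delta R>-1$. The control limit policy with boundaries
\[
y_\pm=y_\star\Big(\frac1{1+2h^2}\pm h\Big)
\]
satisfies, almost surely and for all $T$,
\[
J_T\le3^{1/3}\lambda_0\,Q_T+\int_0^T\theta_t\,dR_t,
\]
where $\theta$ is predictable and $0\le\theta\le\eps y_+$. In particular, $\E J_T\le3^{1/3}\lambda_0\,\E Q_T$ in every market.
\item Let $N$ be a Poisson process of rate $\sigma^2/(4h^2)$, and let $Z_t=(-1)^{N_t}$. In the jump-telegraph market
\begin{equation}\label{eq:telegraph}
dR_t=-2hZ_{t-}\Big(dN_t-\frac{\sigma^2}{4h^2}\,dt\Big),
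\end{equation}
we have $\langle R\rangle_t=\sigma^2t$, and every strategy satisfies
\[
\liminf_{T\to\infty}\frac{\E J_T}{\sigma^2T}\ge3^{1/3}\lambda_0\Big(1-\frac43h^2\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $3^{1/3}\lambda_0=\frac32\gamma y_\star^2h^2$, and that $y_->0$ because $h<1/2$.

For the first part, let $F$ be the profile on $[y_-,y_+]$ with $F''=\eps/(2hy_\star)=2\gamma h^2$. It has slope $\eps$, and $D_F(y,z)\le\gamma h^2z^2$. Lemma \ref{lem:ito} does not use the martingale property. With $\theta_t=F'(Y_{t-})Y_{t-}$, it gives
\[
J_T\le\frac\gamma2\int_0^T\big((Y_{t-}-y_\star)^2+2h^2Y_{t-}^2\big)\,dQ_t+\int_0^T\theta_t\,dR_t .
\]
Put $k=1+2h^2\in[1,2]$. For $y\in[y_-,y_+]$,
\[
(y-y_\star)^2+2h^2y^2=k\Big(y-\frac{y_\star}k\Big)^2+\frac{2h^2y_\star^2}k\le h^2y_\star^2\Big(k+\frac2k\Big)\le3h^2y_\star^2 .
\]

For the second part, we may assume that $c(T):=\E J_T$ is finite for all $T$. With $y_t=Y_t-y_\star$, we then have
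\begin{equation}\label{eq:L2}
\E\int_0^Ty_t^2\,dt\le\frac{2c(T)}{\gamma\sigma^2}<\infty .
\end{equation}
Let $W=\eps(1+Z)/2$. The drift of $W$ is $-\gamma\sigma^2y_\star hZ_t$, and that of $[W,R]$ is $2\gamma\sigma^2y_\star h^2$. As in \eqref{eq:product}, but without the cut-off,
\[
d(W_ty_t)=y_{t-}\,dW_t+W_{t-}Y_{t-}\,dR_t+Y_{t-}\,d[W,R]_t+W_t(dL_t-dU_t).
\]
By \eqref{eq:L2}, the local martingale parts have mean zero. Therefore
\[
c(T)+\eps\,\E|y_T|+\eps|y_0|\ge\frac{\gamma\sigma^2}2\,\E\int_0^T\Big(y_t^2+2y_\star(2h^2-hZ_t)y_t+4y_\star^2h^2\Big)dt .
\]
Minimizing over $y_t$ shows that the integrand is at least $y_\star^2(3h^2+4h^3Z_t-4h^4)$. Moreover $\E Z_t=e^{-\sigma^2t/(2h^2)}>0$. So the right side is at least $\underline\lambda\sigma^2T$, where $\underline\lambda=3^{1/3}\lambda_0(1-\frac43h^2)$.

By \eqref{eq:L2}, each interval $[T-1,T]$ contains a time $T'$ with $\E y_{T'}^2\le2c(T)/(\gamma\sigma^2)$. Apply the last inequality at $T'$. As $c$ is increasing,
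\[
c(T)+\eps\sqrt{2c(T)/(\gamma\sigma^2)}+\eps|y_0|\ge\underline\lambda\sigma^2(T-1).
\]
This implies $\liminf_{T\to\infty}c(T)/(\sigma^2T)\ge\underline\lambda$.
\end{proof}

\begin{remark}
Risk premia enter the upper bounds only through an integral against $R$ whose integrand is $O(\eps)$. Suppose that $R$ is a square-integrable martingale plus a drift whose expected total variation on $[0,T]$ is at most $\mu\,\E Q_T$. Then the bounds in the first parts of Theorems \ref{thm:main} and \ref{thm:log} grow by at most $C\mu\eps\,\E Q_T$.
\end{remark}

\section{Discussion}\label{sec:discussion}

The order $\eps^{2/3}$ of the tracking costs in \citet{may} can be guaranteed in every market of Section \ref{sec:model}. The constant cannot, and Theorem \ref{thm:main} gives the exact price of dropping continuity.

The factor $3^{1/3}$ has a simple source. Consider a no-trade region of half-width $d$. A diffusion spreads almost uniformly over it, with mean square deviation $d^2/3$. In a jump-telegraph market whose jumps span the region, the drift presses the portfolio against one boundary until a jump carries it to the other. Turnover per unit of variance is the same at leading order, but the squared deviation is always $d^2$. Optimizing $d$ turns the factor $3$ into $3^{1/3}$. The content of the lower bound is that, for this jump size, no other strategy escapes at leading order.

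The effect is larger if tracking error is held fixed. In the least favourable market, Theorem \ref{thm:main} shows that a strategy with long-run squared tracking error at most $\sigma^2u^2/3$ has expenses of at least $\sigma^2(\gamma u^2/3-C\eps)$ per unit of time. In the Black--Scholes model, the control limit policy of half-width $u$ achieves that tracking error for $\sigma^2\Sigma_\star^2\eps/(4u)$, at leading order \citep[Section 3.1.1]{may}. By \eqref{eq:u}, the ratio tends to $K^{3/2}$, which is $\sqrt3$ for arbitrary jumps. Thus two optimally run funds with equal leverage, spread, index variance and tracking error can differ in their tracking difference by $73\%$.

The jumps that do the damage are moderate. For a spread of one basis point, $\gamma y_\star=10$ and $\sigma=16\%$, the market \eqref{eq:telegraph} has about $35$ jumps of $2.7\%$ per year. Most of the loss comes from their asymmetry, since symmetric jumps add at most $5\%$ at leading order. One-sided jumps also change the position of the no-trade region. It extends about $1.094\,u_0$ to one side of the target and $0.575\,u_0$ to the other, whereas the shifts found by \citet{may} for these problems are only of order $\eps^{2/3}$.

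Our results concern the worst case at a given spread. The least favourable markets vary with $\eps$, and we make no claim about the limit $\eps\downarrow0$ in one fixed model with jumps. We have treated a single risky asset and the two quadratic tracking objectives. Whether the same constants govern utility maximization, and what replaces them for several correlated assets, is not addressed here.

\theendnotes

\end{document}
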